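# How Much Sup-Norm Smoothness Does Almost-Cross-Validation Need?

Claude

*Autonomous unpublished manuscript*

The Almost-Cross-Validation Theorem [1] controls averaged $K$-fold cross-validation when the fits are Lipschitz, in the sup norm, in $J$ penalty parameters. Its remainder grows with the logarithm of the Lipschitz constant. The error itself is measured in $L_2(\mu)$, where the Lipschitz constant can be far smaller. We ask what the sup-norm constant $B$ really costs once the $L_2(\mu)$ constant has been paid for.

For bounded responses and fits, and folds of size $n_V$, the extra cost is at most of the following order.

| $J=1$ | $J=2$ | $J\ge 3$ |
|---|---|---|
| none | $(\log^* B)/n_V$ | $J(\log\log B)/n_V$ |

The last two orders are attained when $B$ is large enough relative to the sample size.

The same three cases arise in clipped linear regression with a ridge term and $J$ convex penalties, where the number of features takes the place of $B$. There we assume that the features have bounded second moments in every direction and that the penalties are bounded along the solution path. The lower bound in that setting matches when $K$ is bounded and the number of features is large enough.

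Let $D$ consist of $n=Kn_V$ independent copies of $(x,y)$, with $K\ge2$, $x\sim\mu$ and

$$y=g^*(x)+\epsilon,\qquad E[\epsilon\mid x]=0,\qquad |y|\le G.$$

The folds $D_1,\dots,D_K$ have $n_V$ observations each, and $D_{-k}=D\setminus D_k$. A training set $T$ of size $n-n_V$ and a parameter $\lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^J$ determine a measurable fit $\hat g_T(\cdot|\lambda)$ with values in $[-G,G]$. Let $\hat\lambda$ be any measurable minimizer over $\Lambda$ of

$$CV(\lambda)=\frac1n\sum_{k=1}^K\sum_{i\in D_k}\big(y_i-\hat g_{D_{-k}}(x_i|\lambda)\big)^2 .$$

The estimator and the oracle risk are

$$\hat g_{MCV}=\frac1K\sum_{k=1}^K\hat g_{D_{-k}}(\cdot|\hat\lambda),\qquad R^*=\inf_{\lambda\in\Lambda}E\|\hat g_{D_{-1}}(\cdot|\lambda)-g^*\|^2 .$$

Here $\|\cdot\|$ is the $L_2(\mu)$ norm. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ is the Euclidean norm. Put $\Delta=\lambda_{max}-\lambda_{min}>0$. We write $\log$ for the base-2 logarithm, and $\log^*u$ for the number of applications of $\log$ needed to bring $u$ to at most 1.

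We treat smoothness in $L_q(\mu)$ for every fixed $1<q<\infty$. For $u\ge4$, let

$$\psi(u)=\begin{cases}0,&J<q,\\ \log^*u,&J=q,\\ \log\log u,&J>q.\end{cases}$$

This function is nondecreasing and satisfies $\psi(u^2)\le\psi(u)+1$. Hence

$$\psi(ut)\le\psi(u^t)\le\psi(u)+1+\log t\qquad(t\ge1).\tag{1}$$

The bound in [1] comes from the oracle inequality of Lecué and Mitchell [2]. The closest later result is due to Feng and Simon [3], who let the Lipschitz constant depend on $x$ and pay the logarithm of a norm of it. Pseudo-dimension bounds [4, 5] avoid Lipschitz constants, but they need algebraic structure and their general forms grow polynomially with the number of coefficients.

Our case $J<q$ is essentially Kolmogorov's continuity argument, which has long been used in statistics [6]. To our knowledge, the other two rates, their sharpness and the regression results are new. We credit the classical tools where we use them.

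## 1 Theorem 1

Suppose that for some $A\ge1$, all training sets $T$ and all $\lambda,\lambda'\in\Lambda$,

$$\|\hat g_T(\cdot|\lambda)-\hat g_T(\cdot|\lambda')\|_{L_q(\mu)}\le GA\,|\lambda-\lambda'|/\Delta.\tag{2}$$

Let $B\ge4$ be a finite random variable such that, for all $k$, all $i\in D_k$ and all $\lambda,\lambda'$,

$$|\hat g_{D_{-k}}(x_i|\lambda)-\hat g_{D_{-k}}(x_i|\lambda')|\le GB\,|\lambda-\lambda'|/\Delta.$$

Then, with $c$ depending only on $q$, every $a>0$ satisfies

$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)R^*+\frac{cG^2J}{n_V}\left(\frac{(1+a)^2}{a}\log(2An_V)+(1+a)E\psi(B)\right).$$

### Proof

Rescale so that $G=1$ and $\Lambda=[0,1]^J$. Fix a fold, number its observations $1,\dots,n_V$, and condition on the other folds.

For later use, we work with any family $f_z$, $z\in Z\subset[0,1]^J$, that is bounded by 1, is $A$-Lipschitz in $L_q(\mu)$, and is $B$-Lipschitz at each $x_i$ in the fold. Write

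$$\hat R(f)=\frac1{n_V}\sum_{i=1}^{n_V}\left[(y_i-f(x_i))^2-(y_i-g^*(x_i))^2\right].$$

We will show that, for $0<\eta<1$,

$$E\sup_{z\in Z}\left[(1-\eta)\|f_z-g^*\|^2-\hat R(f_z)\right]\le\frac{cJ}{n_V}\left(\frac{\log(2An_V)}{\eta}+E\psi(B)\right).\tag{3}$$

The idea is to refine a grid in a few very long stages, each of which moves the validation predictions by $O(J)$ in total. Chaining along rapidly growing nets is classical [7], and an iterated logarithm of a covering number already appears in the theory of 1-stable processes [8].

**1. Choose the scales**

For $s\ge1$, at most $4^{sJ}$ half-open dyadic cubes of side $2^{-s}$ meet $Z$. Choose a point of $Z$ in each. Let $Z_s$ be the set of chosen points, and let $\pi_sz$ be the one in the cube containing $z$. Set $\pi_\infty z=z$.

Let $s_0=\lceil c_0\log(2An_V)\rceil$, where $c_0\ge12$ is large enough in terms of $q$. Then $2An_V\le2^{s/4}$ for all $s\ge s_0$. Define

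$$s_{r+1}=2s_r\quad(J>q),\qquad s_{r+1}=\lfloor2^{s_r/2}\rfloor\quad(J=q).$$

For $J<q$ there is just one stage, with $s_1=\infty$. The movement in stage $r$ is

$$M_r=\sup_{z\in Z}\sum_{i=1}^{n_V}\big|f_{\pi_{s_{r+1}}z}(x_i)-f_{\pi_{s_r}z}(x_i)\big|.$$

**2. Bound one stage**

Write $s=s_r$ and $s'=s_{r+1}$. If $J>q$, put

$$V=Z_{s'},\qquad Y_{iv}=|f_v(x_i)-f_{\pi_sv}(x_i)|.$$

Then $EY_{iv}\le A2^{-s}$.

If $J\le q$, put

$$V=Z_s,\qquad Y_{iv}=\sup\big\{|f_{\pi_lz}(x_i)-f_v(x_i)|:\ \pi_sz=v,\ s\le l\le s',\ l<\infty\big\}.$$

Inside the cube of $v$ there are at most $2^{(l-s)J}$ pairs $(\pi_lz,\pi_{l-1}z)$, each at distance at most $2^{1-l}$. Bounding the $q$th power of a maximum by the sum of the $q$th powers gives

$$EY_{iv}\le\sum_{l=s+1}^{s'}2^{(l-s)J/q}A2^{1-l}=2A2^{-s}\sum_{j=1}^{s'-s}2^{-j(1-J/q)}.$$

For $J=q$ the last sum is at most $s'\le2^{s/2}$. For $J<q$ it is bounded in terms of $q$, because $J$ is an integer. It is then at most $2^{s/2}$ by the choice of $c_0$.

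In all three cases,

$$0\le Y_{iv}\le2,\qquad\sum_iEY_{iv}\le2^{-s/4},\qquad|V|\le2^{4sJ},\qquad M_r\le\max_{v\in V}\sum_iY_{iv}.$$

When $s'=\infty$, the last inequality uses the continuity of $z\mapsto f_z(x_i)$. Lemma 5.1, with $u=s/4$ and $t=40J$, yields

$$E(M_r-40J)_+\le6\cdot2^{-s_r}.\tag{4}$$

**3. Count the stages**

Let $N$ be the first $r$ with $s_r\ge2\log B$. For every $z$,

$$\sum_i|f_z(x_i)-f_{\pi_{s_N}z}(x_i)|\le n_VB2^{-s_N}\le1.$$

We claim that $N\le1+\psi(B)$. This is immediate for $J<q$. For $J>q$ it follows from $s_r\ge4\cdot2^r$. For $J=q$, the numbers $t_r=s_r/4$ satisfy $t_0\ge3$ and $t_{r+1}=\lfloor4^{t_r}\rfloor/4\ge2^{t_r}$, so $t_r\ge B$ at $r=\log^*B$.

Therefore

$$W:=\sup_z\sum_i|f_z(x_i)-f_{\pi_{s_0}z}(x_i)|\le1+40JN+\sum_r(M_r-40J)_+ .$$

The last sum runs over all stages, so the dependence of $N$ on the data causes no difficulty. By (4),

$$EW\le2+40J\,(1+E\psi(B)).$$

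**4. Return to the risk**

Replacing $z$ by $\pi_{s_0}z$ changes $\hat R(f_z)$ by at most $4W/n_V$. It changes $\|f_z-g^*\|^2$ by at most $4A2^{-s_0}\le4/n_V$. Applying Lemma 5.2 to $Z_{s_0}$ proves (3).

Now take $\eta=a/(1+a)$. Let $\hat R_k$ be $\hat R$ for fold $k$, and let $\Xi_k$ be the supremum in (3) for that fold. Convexity and the definition of $\hat\lambda$ give, for each fixed $\lambda$,

$$\frac{\|\hat g_{MCV}-g^*\|^2}{1+a}\le\frac1K\sum_k\left[\hat R_k\big(\hat g_{D_{-k}}(\cdot|\hat\lambda)\big)+\Xi_k\right]\le\frac1K\sum_k\left[\hat R_k\big(\hat g_{D_{-k}}(\cdot|\lambda)\big)+\Xi_k\right].$$

Take expectations, and then the infimum over $\lambda$. ∎

## 2 Theorem 2: the term $\psi(B)$ is necessary

Let $J\ge q$, $G=1$ and $\Lambda=[1,2]^J$. Let $x$ be uniform on $[0,1]^J$ and let $y$ be an independent random sign, so that $g^*=0$.

There is a constant $c$, depending only on $q$, with the following property. For every $K\ge2$, $n_V\ge1$ and $B\ge4$ with $\psi(B)\ge c\,\psi(2^n)$, some family of fits satisfies (2) with $A=5$, is $B$-Lipschitz in the sup norm, and has

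$$R^*=0,\qquad E\|\hat g_{MCV}-g^*\|^2\ge\frac1c\min\left\{1,\frac{J\psi(B)}{n_V}\right\}.$$

For smaller $B$ we have $\psi(B)=O(\log n)$, so the excluded range only concerns terms of order $J\log n/n_V$.

Together, Theorems 1 and 2 show that the size of the pointwise constant can be ignored exactly when $J<q$. Suppose $q=2$, $A=5$ and $J\log n=o(n_V)$. With one penalty parameter, no finite $B$ makes cross-validation inconsistent. With two, inconsistency becomes possible when $B$ is a tower of height proportional to $n_V$. With three or more, the threshold is doubly exponential in $n_V/J$.

This cost comes from minimizing over the whole box. If $CV$ is minimized only over the grid $Z_{s_0}$, Step 4 above gives Theorem 1 without the term $\psi(B)$.

### Proof

**1. Define the fits**

Let $c_1$ be the constant in Lemma 5.3, and put

$$m=\min\left\{n_V,\left\lfloor\frac{J\psi(B)}{4c_1}\right\rfloor\right\},\qquad p=\frac m{n_V},\qquad b=\frac{\sqrt p}4 .$$

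For $c$ large we have $m\ge1$. Take the function $F$ and its Lipschitz bound $L$ from that lemma. Again for $c$ large,

$$\psi(L+4)\le\psi(B)/4+c_1\psi(2^n)+1<\psi(B),$$

so $L+4\le B$.

With $\chi(t)=\min\{1,\max\{0,t\}\}$, define

$$F_T(\lambda,x)=\max_{I\subset T}F\Big(\lambda-x-\sum_{i\in I}x_i\Big),$$

$$\hat g_T(x|\lambda)=\max\big\{b\,\chi(4\lambda_1-4),\ \chi(4\lambda_1-5)\,F_T(\lambda,x)\big\}.\tag{5}$$

Moving from $\lambda$ to $\lambda'$ changes the fit by at most $4|\lambda-\lambda'|+|F_T(\lambda,x)-F_T(\lambda',x)|$. The sup-norm constant is therefore at most $L+4$. The $L_q$ constant is at most $4+2^n4^{-n}\le5$.

At $\lambda_1=1$ the fit is zero, so $R^*=0$. For $\lambda_1\le5/4$ it is a constant in $[0,b]$ that does not depend on $T$. For $\lambda_1\ge5/4$ it is at least $b$ everywhere. For $\lambda_1\ge3/2$ it equals $\max\{b,F_T\}$.

**2. Find a parameter that overfits**

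For $r\le m$, let $S_r$ contain the $r$th observation of every fold. The union $S$ of these sets has $pn$ elements. Call $i$ *marked* if $i\in S$ and $y_i=1$. Let $z_r$ be the sum of the marked covariates in $S_r$.

Lemma 5.3 gives a point $\lambda^\circ\in[3/2,2]^J$, depending only on $z_1,\dots,z_m$, with $F(\lambda^\circ-z_r)=1$ for all $r$.

If $i\in S_r$ is marked, the other marked members of $S_r$ belong to its training set. Its validation prediction at $\lambda^\circ$ is therefore 1.

If $i$ is unmarked then, given the labels, $x_i$ is uniform and independent of $\lambda^\circ$ and of its training set. Its prediction differs from $b$ with probability at most $2^n4^{-n}$. Since $n2^{-n}\le1/2$, all unmarked predictions equal $b$ with conditional probability at least $1/2$.

**3. Compare the validation errors**

With probability at least $1/4$, the labels have nonnegative sum both on $S$ and on its complement. Their overall mean $\bar y$ is then nonnegative, and at least $pn/2$ observations are marked. Thus, with probability at least $1/8$, we have $\bar y\ge0$ and

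$$CV(\lambda^\circ)\le1+b^2-2b\bar y-\frac p2(1-b)^2\le1-2b\bar y-\frac{7p}{32}.$$

A constant fit $t\in[0,b]$ has error $1+t^2-2t\bar y\ge1-2b\bar y$. On this event,

$$CV(\lambda^\circ)\le\min_{\lambda_1\le5/4}CV(\lambda)-\frac{7p}{32}.\tag{6}$$

It follows that $\hat\lambda_1>5/4$, and so $\hat g_{MCV}\ge b$ everywhere. The expected error is at least $b^2/8=p/128$. ∎

**A variant.** Allow only $I=\emptyset$ in $F_T$, take any $1\le m\le n$, and put $p=m/n$ and $b=\sqrt p/4$. Then (5) is a family $f(x|\lambda)$ that does not depend on $T$. Its $L_q$ constant is still at most 5. Steps 2 and 3, with $S_r=\{r\}$, again give (6) with probability at least $1/8$.

## 3 Theorem 3 for convex penalties with a ridge term

From here on $q=2$. Let $\phi(x)\in\mathbb R^d$, $d\ge4$, be features with

$$E(\theta^\top\phi(x))^2\le|\theta|_2^2\quad\text{for all }\theta.$$

Let $P_1,\dots,P_J:\mathbb R^d\to\mathbb R$ be convex, let $w>0$, and suppose $\lambda_{min}>0$. Define

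$$\hat\theta_\lambda=\arg\min_\theta\ \frac1{|T|}\sum_{i\in T}(y_i-\theta^\top\phi(x_i))^2+\frac w2|\theta|_2^2+\sum_{j=1}^J\lambda_jP_j(\theta),$$

and let $\hat g_T(x|\lambda)$ be $\hat\theta_\lambda^\top\phi(x)$ clipped to $[-G,G]$.

Suppose that $|P_j(\hat\theta_\lambda)|\le M$ for all $j$, $T$ and $\lambda$, where $M>0$. Put $\kappa=2+J\Delta M/(wG^2)$. Then, for an absolute constant $c$ and all $a>0$,

$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)R^*+\frac{(1+a)^2}{a}\,\frac{cG^2J}{n_V}\big(\log(\kappa n_V)+\psi(d)\big).$$

No differentiability of the penalties and no higher moments of the features are required. If $P_j\ge0$ and $P_j(0)=0$, comparison with $\theta=0$ shows that $M=G^2/\lambda_{min}$ is valid.

For example, let $x$ be uniform on $\{-1,1\}^\ell$, use all $2^\ell$ interactions as features, and use $J\le n$ lasso or group lasso penalties. Let $\lambda_{max}$, $1/\lambda_{min}$ and $1/w$ be polynomial in $n$. The remainder is then of order $J\log(n\ell)/n_V$. A bound that pays for $\log|\phi(x)|_2$, as the pointwise Lipschitz approach of [3] does, contains a term of order $J\ell/n_V$.

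### Proof

**1. Change the parameter**

Rescale so that $G=1$; this leaves $\kappa$ unchanged. Fix $T$ and write $P=(P_1,\dots,P_J)$. The training criterion is $w$-strongly convex. Comparing the minimizers at $\lambda$ and $\lambda'$ under both criteria, and adding, gives

$$w|\hat\theta_\lambda-\hat\theta_{\lambda'}|_2^2\le(\lambda-\lambda')^\top\big(P(\hat\theta_{\lambda'})-P(\hat\theta_\lambda)\big).$$

In particular the path is continuous, so $CV$ has a minimizer.

Following Minty's parametrization of monotone maps [9], put $z(\lambda)=\lambda/\Delta-P(\hat\theta_\lambda)/M$. The inequality $|u+v|_2^2\ge4u^\top v$ yields

$$|\hat\theta_\lambda-\hat\theta_{\lambda'}|_2^2\le\frac{\Delta M}{4w}\,|z(\lambda)-z(\lambda')|_2^2 .$$

The points $z(\lambda)$ lie in a cube of side 3. After this cube is mapped to $[0,1]^J$, the coefficients are a function of $z$ that is $\kappa$-Lipschitz from $|\cdot|$ to $|\cdot|_2$.

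**2. Apply the deviation bound**

Clipping is a contraction. So (3) applies to the fits indexed by $z$, with $A=\kappa$ and

$$B=dt,\qquad t=4\kappa\Big(1+\frac1d\sum_{i=1}^{n_V}|\phi(x_i)|_2^2\Big).$$

Since $E|\phi(x)|_2^2\le d$, we have $Et\le8\kappa n_V$. By (1) and Jensen's inequality,

$$E\psi(B)\le\psi(d)+1+\log(8\kappa n_V).$$

The supremum in (3) does not depend on how the fits are indexed, so each fold may use its own map $z(\cdot)$. The last step of the proof of Theorem 1 now gives the result. ∎

## 4 Theorem 4: the term $\psi(d)$ is necessary

There is an absolute constant $c$ with the following property. Let $J\ge2$, $d\ge4$ and $\psi(d)\ge c\,\psi(2^{nJ})$. Then some problem satisfying the assumptions of Theorem 3, with $G=w=1$, $\Lambda=[1,2]^J$ and $M\le cJ$, has

$$R^*\le4^{-n},\qquad E\|\hat g_{MCV}-g^*\|^2\ge\frac1c\min\left\{1,\frac{J\psi(d)}{n}\right\}.$$

The denominator is $n=Kn_V$, so this matches the dependence on $d$ in Theorem 3 when $K$ is bounded. The penalties are built for the purpose, and we make no such claim for the lasso or any other named penalty.

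### Proof

We realize the variant $f(x|\lambda)$ from Section 2, up to a small error, as a penalized regression. That continuous maps can be realized as solutions of parametric convex programs is known [10]. Here we also need the parameters to enter as penalty weights, next to a fixed ridge term and a training loss.

**1. Choose the features**

Take the variant with $m=\min\{n,\lfloor J\psi(d)/(4c_1)\rfloor\}$, which is at least 1 for $c$ large. Split $[0,1]^J$ into $d_0=\lceil200nL\rceil^J$ equal cubic cells. Add an independent covariate $\xi$, uniform on $H=2^{41}n^5d_0$ values.

For each cell and each value of $\xi$, use $\sqrt{d_0H}$ times their joint indicator as a feature. These features are orthonormal. Add $J$ features that are identically zero, and write $\theta=(\beta,u_1,\dots,u_J)$ accordingly.

Since $L\ge4^n$, we have $d_0\le L^{4J}$, and the number of features is at most $L^{16J}$. For $c$ large, (1) gives

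$$\psi(L^{16J})\le\psi(d)/4+c_1\psi(2^n)+5+\log J<\psi(d).$$

We can therefore pad with zero features to reach dimension $d$.

Let $\beta_\lambda$ be the coefficient vector of the function obtained by averaging $f(\cdot|\lambda)$ over each cell. That function is within $1/(200n)$ of $f(\cdot|\lambda)$ everywhere, because $f$ is $L$-Lipschitz in $x$. Averaging contracts $L_2$, so

$$|\beta_\lambda|_2\le1,\qquad|\beta_\lambda-\beta_{\lambda'}|_2\le5|\lambda-\lambda'|.$$

**2. Choose the target coefficients**

Put $v=(1,\lambda_2,\dots,\lambda_J)/\lambda_1$, and define $v'$ from $\lambda'$ in the same way. Then $v_1\in[1/2,1]$, every $v_j\le2$, and $|\lambda-\lambda'|\le10|v-v'|_2$. Let $\Gamma=2502$, $C=4\Gamma^2J$, and

$$\omega_\lambda=2\Gamma v_1+|\beta_\lambda|_2^2+\sum_{j\ge2}v_j^2,\qquad\theta_\lambda=\big(\beta_\lambda,\sqrt{C-\omega_\lambda},v_2,\dots,v_J\big).$$

We have $|\omega_\lambda-\omega_{\lambda'}|\le3\Gamma\sqrt J\,|v-v'|_2$ and $\sqrt{C-\omega_\lambda}\ge\frac32\Gamma\sqrt J$. The square root is thus 1-Lipschitz in $v$, and

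$$|\theta_\lambda-\theta_{\lambda'}|_2^2\le\Gamma|v-v'|_2^2.\tag{7}$$

The map $U(\theta)=\big((C-|\theta|_2^2)/(2\Gamma),u_2,\dots,u_J\big)$ satisfies $U(\theta_\lambda)=v$.

**3. Define the penalties**

Set $P_j(\theta)=-\Gamma u_j$ for $j\ge2$, and

$$P_1(\theta)=\max_{\lambda'\in\Lambda}\left\{\Gamma\,v'^\top U(\theta)+\frac{v_1'}2|\theta-\theta_{\lambda'}|_2^2-\frac\Gamma2|v'|_2^2\right\}.$$

The terms in $|\theta|_2^2$ cancel, so $P_1$ is a maximum of affine functions and is convex. Their gradients have norm at most $4\Gamma\sqrt J$, and the $\beta$-parts of those gradients have norm at most 1. By (7), the maximum at $\theta=\theta_\lambda$ is attained at $\lambda'=\lambda$, so $P_1(\theta_\lambda)=\Gamma|v|_2^2/2$.

The total penalty is

$$\Pi_\lambda(\theta)=\tfrac12|\theta|_2^2+\sum_j\lambda_jP_j(\theta)=\frac C2+\lambda_1\big[P_1(\theta)-\Gamma v^\top U(\theta)\big].$$

Choosing $\lambda'=\lambda$ in the maximum gives

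$$\Pi_\lambda(\theta)\ge\Pi_\lambda(\theta_\lambda)+\tfrac12|\theta-\theta_\lambda|_2^2.\tag{8}$$

**4. Account for the training loss**

The training loss involves at most $n$ coordinates of $\beta$. Starting from $\theta_\lambda$, replace those coordinates by their least squares values. This minimizes the training loss and moves $\theta_\lambda$ by at most $\tau=2\sqrt{n/(d_0H)}$. It raises $\Pi_\lambda$ by at most $\tau+\tau^2/2+2\tau\le4\tau$. By (8),

$$|\hat\theta_\lambda-\theta_\lambda|_2^2\le8\tau\le4^{-n}$$

for all $T$ and $\lambda$. Hence $M=6\Gamma J$ is valid. Taking $\lambda_1=1$, where $\beta_\lambda=0$, shows that $R^*\le4^{-n}$.

The criterion is unchanged by permuting the values of $\xi$ that do not occur in $T$. There are at least $H/2$ such values, and by uniqueness the fit is constant across them within each cell. Its squared deviation from the cell average of $f$ is therefore at most $2d_0\cdot8\tau\le(200n)^{-2}$. Consequently,

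$$|\hat g_T(x,\xi|\lambda)-f(x|\lambda)|\le\frac1{100n}\quad\text{whenever $\xi$ does not occur in $T$.}\tag{9}$$

**5. Conclude**

The $n$ observed values of $\xi$ are distinct with probability at least $1/2$, independently of the event (6). So both events hold with probability at least $1/16$.

On that event, (9) shows that the cross-validation curves of $\hat g$ and $f$ differ by at most $4/(100n)$. Since $p\ge1/n$, twice this amount is less than $7p/32$. Thus $\hat\lambda_1>5/4$.

By (9), $\hat g_{MCV}\ge b-1/(100n)\ge b/2$ wherever $\xi$ does not occur in $D$. That set has measure at least $1/2$, so the expected error is at least $b^2/128=m/(2048n)$. ∎

## 5 Appendix

### 5.1 Lemma: Maxima of sums with small means

Let $V$ be finite and $u\ge1$. For each $v\in V$, let $Y_{1v},Y_{2v},\dots$ be finitely many independent variables in $[0,2]$ with $\sum_iEY_{iv}\le2^{-u}$. Then, for $t\ge0$,

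$$E\Big(\max_{v\in V}\sum_iY_{iv}-t\Big)_+\le6|V|\,2^{-ut/2}.$$

**Proof**

By convexity, $2^{uY/2}\le1+2^uY/2$ for $Y\in[0,2]$. Hence $E\,2^{u\sum_iY_{iv}/2}\le e^{1/2}<2$. The maximum therefore exceeds $s$ with probability at most $2|V|2^{-us/2}$. Integrate over $s\ge t$. ∎

### 5.2 Lemma: Finite classes

Let $G=1$ and $0<\eta<1$. For a fixed finite set $\mathcal F$ of functions bounded by 1,

$$E\max_{f\in\mathcal F}\left[(1-\eta)\|f-g^*\|^2-\hat R(f)\right]\le\frac{16\ln|\mathcal F|}{\eta\,n_V}.$$

**Proof**

This is the usual hold-out bound; compare [11]. The variable $X=(y-f(x))^2-(y-g^*(x))^2$ satisfies $|X|\le4$, $EX=\|f-g^*\|^2$ and $EX^2\le16EX$. With $t=\eta/16$,

$$Ee^{-tX}\le1-tEX+t^2EX^2\le e^{-t(1-\eta)EX}.$$

By independence, $E\exp\{tn_V[(1-\eta)EX-\hat R(f)]\}\le1$. Sum over $f$ and apply Jensen's inequality. ∎

### 5.3 Lemma: A small function with a translate that covers any $m$ points

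Let $J\ge q>1$, $n\ge2$ and $1\le m\le n$. There is a $\mathbb Z^J$-periodic function $F:\mathbb R^J\to[0,1]$ with these properties.

1. For all $z_1,\dots,z_m\in\mathbb R^J$, some $\lambda\in[3/2,2]^J$ satisfies $F(\lambda-z_r)=1$ for every $r$. It can be chosen measurably.
2. Under the uniform law on the unit cube, $P(F>0)\le4^{-n}$ and $\|F(\cdot+h)-F\|_{L_q}\le4^{-n}|h|$ for all $h$.
3. $F$ is $L$-Lipschitz for some $L\ge4^n$ with $\psi(L)\le c_1\big(m/J+\psi(2^n)\big)$, where $c_1$ depends only on $q$.

**Proof**

We nest periodic arrays of the standard cutoffs which show that a point has zero $q$-capacity when $q\le J$; see [12].

Let $\varepsilon=8^{-n}$. We choose integers $2=e_1<e_2<\dots<e_{m+1}$ below and set $\rho_r=2^{-e_r}$. Define

$$F_r(z)=\varphi_r\big(\operatorname{dist}(z,\rho_r\mathbb Z^J)\big),\qquad F=\max_{r\le m}F_r,$$

with distance in the maximum norm. Each $\varphi_r$ will take values in $[0,1]$, equal 1 on $[0,\rho_{r+1}]$, vanish beyond $\rho_r/2$, and be $\rho_{r+1}^{-1}$-Lipschitz. We may then take $L=\max\{4^n,\rho_{m+1}^{-1}\}$.

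Any cube of side $2\rho_r$ has a point of $z_r+\rho_r\mathbb Z^J$ within $\rho_r/2$ of its center. The cube of side $2\rho_{r+1}$ around that point lies inside the first cube, and $F_r(\cdot-z_r)=1$ on it. Start from $[3/2,2]^J$ and repeat $m$ times, breaking ties by a fixed rule. The center of the last cube gives property 1.

For uniform $z$, the distance $t$ to $\rho_r\mathbb Z^J$ satisfies $P(t\le s)=(2s/\rho_r)^J$ for $s\le\rho_r/2$. The $\ell_1$ norm of $\nabla F_r$ is $|\varphi_r'(t)|$ almost everywhere, so

$$\|F_r(\cdot+h)-F_r\|_{L_q}\le|h|\,\big(E|\varphi_r'(t)|^q\big)^{1/q}.$$

Since $m\varepsilon\le4^{-n}$, property 2 follows once we arrange that

$$P(F_r>0)\le\varepsilon,\qquad E|\varphi_r'(t)|^q\le\varepsilon^q.\tag{10}$$

*The case $J>q$.* Put $\gamma=J/(J-q)$ and $e_{r+1}=\lceil\gamma(e_r+2+3n)\rceil$. Let $\varphi_r$ decrease linearly from 1 to 0 on $[\rho_{r+1},2\rho_{r+1}]$. Both left sides in (10) are at most

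$$(4\rho_{r+1}/\rho_r)^J\rho_{r+1}^{-q}\le2^{-3nJ}\le\varepsilon^q.$$

Also $e_{r+1}\le\gamma(e_r+5n)$, so $e_{m+1}\le6n^2\gamma^m$ and

$$\log\log\rho_{m+1}^{-1}\le m\log\gamma+2\log n+3.$$

The product $J\log\gamma$ is bounded over integers $J>q$ by a constant depending on $q$. This gives property 3.

*The case $J=q$.* Here $J\ge2$. Put $X_r=2/(\varepsilon\rho_r)$ and $e_{r+1}=3JX_r^J$, and let

$$\ell_r=\ln\frac1{X_r\rho_{r+1}}\ge JX_r^J .$$

Take $\varphi_r(t)=\ell_r^{-1}\ln\big(1/(X_rt)\big)$ on $[\rho_{r+1},1/X_r]$, and zero beyond. Then $P(F_r>0)\le\varepsilon^J$, and

$$E|\varphi_r'(t)|^J=J(2/\rho_r)^J\ell_r^{1-J}\le J(2/\rho_r)^J\ell_r^{-1}\le\varepsilon^J.$$

This proves (10).

Finally, $\log X_{r+1}\le4JX_r^J\le X_r^{2J}$, so (1) gives $\psi(X_{r+1})\le\psi(X_r)+3+\log J$. Since $X_1=8^{n+1}$ and $\rho_{m+1}^{-1}\le X_{m+1}$,

$$\psi(\rho_{m+1}^{-1})\le\psi(2^n)+3+m(3+\log q).$$

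This gives property 3. ∎
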